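\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Thm}{\mathsf{Th}}
\newcommand{\Ent}{\mathsf{En}}
\newcommand{\Rul}{\mathsf{Ru}}
\newcommand{\N}{\,\mathsf N}
\newcommand{\B}{\,\mathsf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\z}{\mathbf 0}
\newcommand{\suc}{\mathbf S}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\ev}{\Downarrow}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\PRWO}{\mathrm{PRWO}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\eps}{\varepsilon_0}
\newcommand{\by}{\;/\;}
\newcommand{\both}{\;/\!/\;}

\begin{document}
\title{Adopting Theorems, Entailments and Rules\\ in Grounded Arithmetic}
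\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective Grounded Arithmetic (RGA) lacks the deduction theorem, so it offers three different things to reflect on: theorems, entailments, and derived rules between entailments. Ford's adoption rule reflects theorems. This paper asks whether the choice matters, and computes by how much. Iterated $\alpha$ times over RGA, for $\alpha<\eps$, the three forms of adoption have the accessibility ordinals
\[
\Lambda=\omega^\omega\cdot(1+\alpha),\qquad
\Lambda=\omega^{\omega\cdot(1+\alpha)},\qquad
\Lambda=\omega^{\omega^{1+\alpha}},
\]
and each derives exactly the $\Pi_2$ theorems of primitive-recursive well-foundedness below $\omega^\Lambda$. Each form acts on its own floor of the tower $\omega^{\omega^\omega}$. The difference survives autonomy. When a stage must first be proved accessible, adoption of theorems stalls at the $\Pi_2$ strength of one adoption of rules, while adoption of entailments reaches that of Peano arithmetic. With the transfinite induction known in Inductive Grounded Arithmetic (IGA), it follows that IGA derives the consistency of every stage, and that no stage derives the consistency of IGA. The results are for RGA's rules with weak head reduction and standard proof checkers.
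\end{abstract}

\section{Introduction}

A uniform reflection principle lets a theory use what a weaker theory proves at every numeral. Over Peano or Heyting arithmetic there is no need to say what kind of thing is proved. An entailment is a theorem with an implication in it, and a derived rule is a theorem with nested implications.

Reflective Grounded Arithmetic~\cite{rga}, or RGA, makes the question unavoidable. Its terms are programs, a sentence need not have a truth value, and a hypothesis can be discharged into an implication only if it is decided. Ford's study of G\"odel's theorems for RGA~\cite{ford} is organized around the resulting distinction between implications, entailments and rules. That study also introduces \emph{adoption}, a reflection rule, and shows that the extension RGA$^+$ by adoption derives RGA's consistency. Adoption sees only proofs from no hypotheses. This paper asks what changes when adoption is allowed to see the other forms of a conditional.

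\paragraph{Takeaways.}
Write $\Thm_\alpha$, $\Ent_\alpha$ and $\Rul_\alpha$ for RGA with adoption of theorems, entailments and rules, iterated $\alpha<\eps$ times. Stage $0$ is RGA, and $\Thm_1$ is RGA$^+$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\hline
what is adopted & system & $\Lambda_\alpha$ & $\omega^{\Lambda_1}$ & autonomous stages\\
\hline
theorems & $\Thm_\alpha$ & $\omega^\omega\cdot(1+\alpha)$ & $\omega^{\omega^\omega\cdot2}$ & $\alpha<\omega^{\omega^2}$\\
entailments & $\Ent_\alpha$ & $\omega^{\omega\cdot(1+\alpha)}$ & $\omega^{\omega^{\omega\cdot2}}$ & $\alpha<\eps$\\
rules & $\Rul_\alpha$ & $\omega^{\omega^{1+\alpha}}$ & $\omega^{\omega^{\omega^2}}$ & $\alpha<\eps$\\
\hline
\end{tabular}
\caption{The three progressions. Stage $\alpha$ has accessibility ordinal $\Lambda_\alpha$, and its $\Pi_2$ theorems are measured by $\omega^{\Lambda_\alpha}$.}
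\label{tab}
\end{table}

\begin{enumerate}
\item[(a)] \emph{The form decides the floor} (Theorem~\ref{main}). Table~\ref{tab} gives the exact strength of every stage, by two measures. RGA starts at $\omega^{\omega^\omega}$. One adoption puts a factor $2$ into this tower, and each change of form moves the factor one floor up.
\item[(b)] \emph{Exchange rates} (Corollary~\ref{rates}). For $\Pi_2$ theorems, one adoption of entailments is worth exactly $\omega^\omega$ adoptions of theorems. One adoption of rules is worth exactly $\omega$ adoptions of entailments.
\item[(c)] \emph{Autonomy does not erase the difference} (Corollary~\ref{auto}). The whole autonomous progression of Ford's rule has the $\Pi_2$ theorems of $\Rul_1$. The other two autonomous progressions have those of Peano arithmetic.
\item[(d)] \emph{Ground induction outruns all three} (Corollary~\ref{iga}). Ford's system IGA derives the consistency of every stage, and no stage derives IGA's. Stages $0$ and $1$ answer two questions of~\cite[\S10, \S13]{ford}: IGA derives RGA's consistency sentence, and RGA$^+$ does not derive IGA's.
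\end{enumerate}

\paragraph{Kinds of claim.}
The theorems are classical statements about derivability, under the two conventions of \S\ref{bg}. None is machine-checked. Item (d) also uses two facts about IGA from~\cite{ford}, stated where they are needed.

\paragraph{What is new.}
The distinction between reflecting sequents and reflecting rules is due to Fischer, Nicolai and Horsten~\cite{fnh}, for a nonclassical theory of truth. They prove lower bounds for iterated reflection and leave open whether their two principles differ. What is new here is the exact comparison of the three forms over RGA, at every stage below $\eps$. The main work is the upper bound. RGA can substitute a true sentence for the numeral $1$ inside any program, so even an equation carries an infinite justification that the analysis must account for.

\paragraph{Outline.}
Sections~\ref{bg} and~\ref{three} give the definitions and the main theorem. Section~\ref{lower} proves the lower bounds, and Sections~\ref{red} and~\ref{acc} the upper bounds. Section~\ref{cons} draws the consequences, Section~\ref{rel} discusses related work, and Section~\ref{concl} concludes.

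\section{Background}\label{bg}

\subsection{The rules of RGA}

Terms are built from variables and the constants $\bot,\z,\cR,\cA$ by $\suc t$, $s=t$, $\neg t$, $s\lor t$, $\lambda x.t$ and $s\cdot t$. The numeral of $n$ is $\num n$. The abbreviations are $\forall x.b$ for $\cA\cdot\lambda x.b$, $\exists x.b$ for $\neg\forall x.\neg b$, $a\N$ for $a=a$, and $a\B$ for $a\lor\neg a$; $\neq$ and $\land$ are defined as usual. A term $a$ is \emph{decided} when $a\B$ is derivable.

Ford's paper~\cite{ford} uses a head step $c\to c'$ without printing its definition. The first convention is that the head step is weak head reduction:
\[
(\lambda x.b)\cdot a\cdot\vec t\to b[a]\cdot\vec t,\qquad
\cR\cdot g\cdot h\cdot\num m\cdot\vec t\to\rho_m(g,h)\cdot\vec t .
\]
Here $\vec t$ is a possibly empty list of arguments, $\rho_0(g,h)=g$, and $\rho_{m+1}(g,h)=h\cdot\num m\cdot(\cR\cdot g\cdot h\cdot\num m)$.

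RGA has the hypothesis, weakening and substitution rules, and the following ones. In groups 1--5 the context is unchanged, a slash separates premises from conclusion, and a double slash marks a rule in both directions.
\begin{enumerate}
\item $a\both a=\num1$;\quad $\neg a\both a=\z$;\quad $a\both\neg\neg a$;\quad $a\by a\lor b$;\quad $b\by a\lor b$;\quad $\neg a,\neg b\by\neg(a\lor b)$;\quad $\neg(a\lor b)\by\neg a$;\quad $\neg(a\lor b)\by\neg b$.
\item The axiom $\z\N$;\quad $a\N\both\suc a\N$;\quad $a\N\by\suc a\ne\z$;\quad $a\ne b\both\suc a\ne\suc b$;\quad $\suc a=\suc b\by a=b$;\quad symmetry of $=$ and of $\ne$;\quad $a\N,b\N\by(a=b)\B$;\quad $(a=b)\B\by a\N\land b\N$.
\item $\neg a,a\by c$;\quad $\bot\N\by c$.
\item For $c\to c'$:\quad $c\both c'$;\quad $\neg c\by\neg c'$;\quad $c'\N\by c=c'$.
\item $a=b,\,p[a]\by p[b]$;\quad $\cA\cdot f,\,a\N\by f\cdot a$;\quad $\neg(f\cdot a),\,a\N\by\neg\cA\cdot f$;\quad and, for $t=h\cdot a\cdot(\cR\cdot g\cdot h\cdot a)$, the rule $a\N,\,t\N\by\cR\cdot g\cdot h\cdot\suc a=t$.
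\item Cut, $\lor$-elimination, and three rules with a fresh variable $x$.
\begin{itemize}
\item $\forall$-introduction: from $x\N,\Gamma\vdash f\cdot x$ infer $\Gamma\vdash\cA\cdot f$.
\item $\neg\forall$-elimination: from $\Gamma\vdash\neg\cA\cdot f$ and $x\N,\neg(f\cdot x),\Gamma\vdash c$ infer $\Gamma\vdash c$.
\item Induction: from $\Gamma\vdash c[\z]$, from $x\N,c[x],\Gamma\vdash c[\suc x]$ and from $\Gamma\vdash a\N$ infer $\Gamma\vdash c[a]$.
\end{itemize}
\end{enumerate}
The usual introduction and elimination rules for $\exists$ over naturals are derivable.

\subsection{Arithmetic inside RGA}

PRA is first-order primitive-recursive arithmetic. Ford's compiler turns each of its function symbols into a closed term, which RGA proves total and which obeys its defining equations at natural arguments~\cite{rga,int}. Prenex formulas of PRA are thereby RGA terms. Free variables are always assumed natural, and those hypotheses are left unwritten.

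The second convention is that proof checkers, Ford's included, are \emph{standard}: PRA proves that they accept just the codes of derivations.

\begin{lem}\label{arith}
Let $\varphi$ be quantifier-free.
\begin{enumerate}
\item If PRA proves $\forall n\exists p\,\varphi(n,p)$, then RGA derives $\forall v.\varphi(v,F(v))$ for some function symbol $F$.
\item If $Q_1,\dots,Q_k,Q$ are $\Pi_2$ formulas and PRA proves $Q_1\land\dots\land Q_k\to Q$, then RGA derives $Q_1,\dots,Q_k\vdash Q$.
\item Each false numerical instance of $\varphi$ has an RGA refutation. It is primitive recursive in the instance, and its nesting of inductions is bounded in terms of $\varphi$.
\end{enumerate}
These facts are provable in PRA.
\end{lem}

\begin{proof}
Equations between naturals are decided, hence so are quantifier-free formulas, and case splits give classical propositional logic for them. With the induction rule, RGA derives every theorem of quantifier-free PRA. Part~1 follows by Herbrand's theorem.

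For part~2, read variables as tuples, merge the hypotheses into $\forall x\exists y\,\chi(x,y)$, and free the outer variables of $Q$, leaving $\exists z\,\psi(z)$. Herbrand's theorem gives terms $t_i(y_1,\dots,y_{i-1})$ and $s(\vec y)$ such that quantifier-free PRA proves $\bigwedge_i\chi(t_i,y_i)\to\psi(s)$. RGA obtains the $y_i$ in turn by $\forall$- and $\exists$-elimination, and introduces $\exists$ at $s$.

For part~3, compute with numerical instances of finitely many fixed derivations, those of totality and of the defining equations. No further induction is needed. All these proof transformations are primitive recursive.
\end{proof}

\subsection{Two measures of strength}

Identify the ordinals below $\eps$ with the natural numbers by a standard bijective coding. Greek variables range over these ordinals and are compared in the ordinal order. The first measure uses the term
\[
\Acc=\Theta\cdot\Theta,\qquad
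\Theta=\lambda t.\lambda x.\forall y.\,(\neg(y<x)\lor t\cdot t\cdot y).
\]
The \emph{accessibility ordinal} of a system is the least $\gamma$ for which it does not derive $\Acc\cdot\num\gamma$.

The second measure uses the schema $\PRWO(\mu)$, which says that no primitive-recursive sequence descends forever below $\mu$:
\[
\forall z\exists j\,\bigl(s(z,0)\ge\mu\ \lor\ s(z,j+1)\ge s(z,j)\bigr).
\]
Let $\mathsf D(\Lambda)$ be PRA with $\PRWO(\omega^\gamma)$ for all $\gamma<\Lambda$. It is classical that $\mathsf D(\omega^\omega)$, $\mathsf D(\omega^{\omega^\omega})$ and $\mathsf D(\eps)$ have the $\Pi_2$ theorems of $\mathrm I\Sigma_2$, $\mathrm I\Sigma_3$ and Peano arithmetic. Distinct limits $\Lambda\ge\omega^\omega$ give distinct $\Pi_2$ theorems, since the provably total functions of $\mathsf D(\Lambda)$ are those primitive recursive in the fast-growing functions $F_\gamma$, $\gamma<\Lambda$; see~\cite{fs,sommer}.

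\section{Adoption in three forms}\label{three}

For closed terms $w,u$, write $w\Rightarrow u$ for the entailment $y\N,w\cdot y\vdash u\cdot y$. To \emph{assume} this entailment is to add the rule $s\N,\,w\cdot s\by u\cdot s$.

\begin{defi}
Fix $X\in\{\Thm,\Ent,\Rul\}$. A \emph{datum} $\Delta$ is a tuple of closed terms, and it has one \emph{goal} for each number $n$.
\begin{itemize}
\item For $\Thm$, the datum is $u$, and the goal is to derive $\vdash u\cdot\num n$.
\item For $\Ent$, the datum is $(w,u)$, and the goal is to derive $w\cdot\num n\vdash u\cdot\num n$.
\item For $\Rul$, the datum is $(w',u',w,u)$, and the goal is to derive $w\cdot\num n\vdash u\cdot\num n$ assuming $w'\Rightarrow u'$.
\end{itemize}
Let $\Prf(\beta,\Delta,n,p)$ say that $p$ codes a derivation in $X_\beta$ that meets the $n$-th goal of $\Delta$. A \emph{warrant} with \emph{key} $\beta$ is a sentence $W=\forall v.\Prf(\num\beta,\num\Delta,v,F(v))$, where $F$ is a function symbol. The system $X_\alpha$ is RGA with the following rule for $X$, at all warrants with keys $\beta<\alpha$:
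\[
\frac{\Gamma\vdash W}{\Gamma\vdash\cA\cdot u}\ \Thm
\qquad
\frac{\Gamma\vdash W\quad\Gamma\vdash a\N\quad\Gamma\vdash w\cdot a}{\Gamma\vdash u\cdot a}\ \Ent
\]
\[
\frac{\Gamma\vdash W\quad\Gamma\vdash a\N\quad\Gamma\vdash w\cdot a\quad y\N,w'\cdot y,\Gamma\vdash u'\cdot y}{\Gamma\vdash u\cdot a}\ \Rul\quad(y\text{ fresh}).
\]
\end{defi}

\noindent
Checking a derivation requires only the syntax of its warrants, so the usual diagonal construction makes $\Prf$ primitive recursive. For $\Thm$ at key $0$ take Ford's checker. Then $\Thm_1$ is RGA$^+$~\cite[\S9.1]{ford}. The rule $\Rul$ reflects derived rules that discharge a hypothesis, as induction does. The terms of a datum are arbitrary and may be self-referential.

\begin{thm}\label{main}
Let $X\in\{\Thm,\Ent,\Rul\}$ and $\alpha<\eps$, and let $\Lambda_\alpha$ be the ordinal given for $X$ in Table~\ref{tab}.
\begin{enumerate}
\item $X_\alpha$ derives $\Acc\cdot\num\gamma$ if and only if $\gamma<\Lambda_\alpha$.
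\item $X_\alpha$ derives a $\Pi_2$ sentence if and only if $\mathsf D(\Lambda_\alpha)$ proves it.
\item PRA with $\PRWO(\omega^{\Lambda_\alpha})$ proves that $X_\alpha$ is consistent.
\end{enumerate}
\end{thm}

\noindent
The three formulas have one explanation. A theorem says that an ordinal is reached. An entailment says that a fixed amount can be added to any ordinal reached. A rule says that any such amount can be multiplied by a fixed factor. Adoption takes a supremum of the ordinals, of the amounts, or of the factors.

\section{What the progressions derive}\label{lower}

For a closed term $P$, put $T(\xi)=\forall\eta.(\neg(\eta<\xi)\lor P\cdot\eta)$. Call $P$ \emph{progressive} if RGA derives $T(\xi)\vdash P\cdot\xi$.

\begin{thm}\label{ti}
If $P$ is progressive and $\gamma<\Lambda_\alpha$, then $X_\alpha$ derives $P\cdot\num\gamma$.
\end{thm}

\begin{proof}
Splitting on decided comparisons, RGA derives $T(0)$, the downward monotonicity of $T$, and $T(\xi)\vdash T(\xi+1)$. It also takes suprema: if PRA proves that every $\eta<s$ is below some $t(n)$, then $\forall n.T(t(n))\vdash T(s)$.

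Let $J(\gamma)$ be the entailment $\lambda\xi.T(\xi)\Rightarrow\lambda\xi.T(\xi+\num\gamma)$. So RGA derives $J(1)$. Given $J(\gamma)$, induction on $n$ under the hypothesis $T(\xi)$ gives $T(\xi+\gamma\cdot n)$, and a supremum gives $J(\gamma\cdot\omega)$. Repeating this step, RGA's rules lead
\[
\text{from }J(\gamma)\text{ to }J(\gamma\cdot\eta),\qquad\text{for every }\eta<\omega^\omega. \tag{$*$}
\]
Let $\Phi(\alpha)$ be the following statement, according to $X$.
\begin{itemize}
\item $\Thm_\alpha$ derives $T(\eta)$ for every $\eta<\Lambda_\alpha$.
\item $\Ent_\alpha$ derives $J(\eta)$ for every $\eta<\Lambda_\alpha$.
\item $\Rul_\alpha$, assuming $J(\gamma)$, derives $J(\gamma\cdot\eta)$, for all $\gamma$ and all $\eta<\Lambda_\alpha$.
\end{itemize}
In each case $\Phi(\alpha)$ gives the theorem, by $J(1)$ and $T(0)$.

We show that PRA proves $\forall\alpha\,\Phi(\alpha)$. By L\"ob's theorem it suffices to derive $\Phi(\alpha)$ in PRA from the assumption that PRA proves $\Phi(\beta)$ for each $\beta<\alpha$. The case $\alpha=0$ is $(*)$. Otherwise, given $\eta<\Lambda_\alpha$, choose $\beta<\alpha$ with $\eta<\Lambda_{\beta+1}$. Put $\Lambda=\Lambda_\beta$, with fundamental sequence $\Lambda[n]$. For each datum below, $\Phi(\beta)$ says, up to evaluating closed terms, that $X_\beta$ meets all its goals. So Lemma~\ref{arith}(1) gives an RGA derivation of a warrant with key $\beta$.

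\emph{Theorems.} Take $u=\lambda v.T(\Lambda[v])$. Adoption and a supremum give $T(\Lambda)$. By $(*)$ we get $T(\Lambda+\omega^k)$ for every $k$, and these ordinals are cofinal in $\Lambda_{\beta+1}=\Lambda+\omega^\omega$.

\emph{Entailments.} Write $v_0,v_1$ for the components of a pair $v$. Take $w=\lambda v.T(v_0)$ and $u=\lambda v.T(v_0+\Lambda[v_1])$. Adoption at the pair of variables $\langle\xi,n\rangle$ gives $T(\xi)\vdash T(\xi+\Lambda[n])$. By $\forall$-introduction and a supremum we get $J(\Lambda)$. Then $(*)$ gives $J(\Lambda\cdot\omega^k)$, and these ordinals are cofinal in $\Lambda_{\beta+1}=\Lambda\cdot\omega^\omega$.

\emph{Rules.} For any $\gamma$, let $w'\Rightarrow u'$ be $J(\gamma)$, keep $w$, and take $u=\lambda v.T(v_0+\gamma\cdot\Lambda[v_1])$. As before, adoption turns a derivation of $J(\gamma)$ into one of $J(\gamma\cdot\Lambda)$. Doing this for $\gamma,\gamma\cdot\Lambda,\dots$ in turn gives $J(\gamma\cdot\Lambda^k)$. The $\Lambda^k$ are cofinal in $\Lambda_{\beta+1}=\Lambda^\omega$.

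Monotonicity finishes each case.
\end{proof}

\begin{lem}\label{jump}
$\Acc$ is progressive. For each function symbol $s$ there is a progressive $P$ such that, in RGA, $P\cdot\num\gamma$ entails the instance of $\PRWO(\omega^\gamma)$ at $s$.
\end{lem}

\begin{proof}
For $P=\Acc$, two head steps lead from $P\cdot\xi$ to $T(\xi)$.

The second statement is Gentzen's jump~\cite{gentzen}. Let $H(z,\eta)$ be the $\Sigma_1$ formula $\exists j\,(s(z,j)<\eta\lor s(z,j+1)\ge s(z,j))$. Let $Q(\xi,k)$ be the $\Pi_2$ prenex form of
\[
\forall z\forall\eta\,\bigl(H(z,\eta+\omega^\xi\cdot k)\to H(z,\eta)\bigr),
\]
and put $P=\lambda\xi.Q(\xi,1)$. PRA proves $Q(\zeta,0)$ and $Q(\zeta,1)\land Q(\zeta,k)\to Q(\zeta,k+1)$. By Lemma~\ref{arith}(2) and RGA's induction rule, $P\cdot\zeta\vdash Q(\zeta,k)$. After a split on $\zeta<\xi$, therefore, $T(\xi)$ entails the $\Pi_2$ form of ``$Q(\zeta,k)$ for all $\zeta<\xi$ and all $k$''.

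In PRA that statement implies $Q(\xi,1)$. For $\xi=0$, if $s(z,j)\le\eta$, then the next term is below $\eta$ or fails to descend. For $\xi>0$, every ordinal below $\eta+\omega^\xi$ is below some $\eta+\omega^\zeta\cdot k$ with $\zeta<\xi$. So $P$ is progressive, by Lemma~\ref{arith}(2). Taking $\eta=0$ in $Q(\gamma,1)$ gives the instance of $\PRWO(\omega^\gamma)$.
\end{proof}

\noindent
Theorem~\ref{ti}, Lemma~\ref{jump} and Lemma~\ref{arith}(2) prove the ``if'' directions of Theorem~\ref{main}(1, 2).

\section{The reduction}\label{red}

This section represents each theorem by a finite \emph{certificate} of its evaluation, and reduces certificates with decreasing ordinals. From \S\ref{rank} on, the constructions are primitive recursive and their properties are proved in PRA.

\subsection{Evaluation}

A \emph{judgment} $t\ev n$ says that the closed term $t$ has value $n$. The evaluation rules are the following, where $i\in\{0,1\}$ and $[m{=}n]$ is $1$ or $0$ according to whether $m=n$.
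\[
\frac{}{\z\ev0}\qquad
\frac{t\ev n}{\suc t\ev n+1}\qquad
\frac{s\ev m\quad t\ev n}{(s=t)\ev[m{=}n]}\qquad
\frac{t\ev i}{\neg t\ev1-i}
\]
\[
\frac{s\ev1}{s\lor t\ev1}\qquad
\frac{t\ev1}{s\lor t\ev1}\qquad
\frac{s\ev0\quad t\ev0}{s\lor t\ev0}\qquad
\frac{u\cdot\num n\ev1\ \text{ for all }n}{\cA\cdot u\ev1}\qquad
\frac{u\cdot\num n\ev0}{\cA\cdot u\ev0}
\]
\[
\frac{b[a]\cdot\vec t\ev n}{(\lambda x.b)\cdot a\cdot\vec t\ev n}\qquad
\frac{s\ev m\quad\rho_m(g,h)\cdot\vec t\ev n}{\cR\cdot g\cdot h\cdot s\cdot\vec t\ev n}
\]
Let $M$ be the set of derivable judgments. Two judgments \emph{clash} if they are $t\ev m$ and $t\cdot\vec t\ev n$, where $m\ne n$ or $\vec t$ is nonempty. \emph{Replacement} is the inference from $a\ev m$, $b\ev m$ and $p[a]\ev n$ to $p[b]\ev n$. Here $p$ has at most $x$ free, and $p$ is \emph{rigid} if it is not of the form $x\cdot\vec t$, with $\vec t$ possibly empty.

\begin{lem}\label{local}
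\leavevmode
\begin{enumerate}
\item If the conclusions of two rule instances clash, a premise of one clashes with a premise of the other.
\item Let $p$ be rigid and $a,b$ closed. The premises of a rule instance concluding $p[a]\ev n$ can be written $p_i[a]\ev n_i$, so that the judgments $p_i[b]\ev n_i$ are the premises of an instance concluding $p[b]\ev n$.
\item $M$ contains no clash and is closed under replacement.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $t$ is a $\beta$-redex applied to arguments, both instances use the $\beta$ rule, and their premises clash. If $t$ has head $\cR$, both use the recursor rule. Either the two values of $s$ differ, or the second premises clash. In all other cases no rule concludes $t\cdot\vec t\ev n$ with $\vec t$ nonempty, so $m\ne n$. Then the two instances give different values to an immediate subterm or, for $\cA\cdot u$, to the counterexample $u\cdot\num k$.

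(2) A rigid $p$ has the same head and number of arguments as $p[a]$ and $p[b]$, and forming premises commutes with substituting closed terms.

(3) Use induction on derivations, with (1) and then with (2). If $p$ is not rigid, the absence of clashes forces $p=x$ and $n=m$.
\end{proof}

\subsection{Rank and cost}\label{rank}

Derivations need three preparations. First, replace each warrant by its consequence $\forall v.\exists p.\Prf(\num\beta,\num\Delta,v,p)$, and replace the rule $\Thm$ by $W,\,a\N\by u\cdot a$. The original rules are derivable from these, with the same keys. Second, write derivations as natural-deduction trees with distinct eigenvariables, so that weakening and substitution are absorbed. Third, if the end sequent is closed, replace all free variables other than eigenvariables by $\z$, and call the result a \emph{closed derivation}.

For a derivation $\pi$, let $r_0$ be the largest rank of its immediate subderivations, or $0$ if it has none. The \emph{rank} of $\pi$ depends on its last inference:
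\[
\rk(\pi)=\begin{cases}
r_0+1&\text{induction},\\
\max(r_0,\ \omega\cdot(1+\beta))&\Ent\text{ with key }\beta,\\
r_0+\omega^{1+\beta}&\Rul\text{ with key }\beta,\\
r_0&\text{otherwise, including an assumed rule.}
\end{cases}
\]
Let $|\pi|\ge1$ be the height, and put $\cost(\pi)=\omega^{\rk(\pi)}\cdot4^{|\pi|}$. Substitution changes neither rank nor cost. With $C=\omega^{r_0}\cdot2\cdot4^{|\pi|-1}$, every immediate subderivation $\pi_i$ satisfies
\[
\cost(\pi_i)+1\le C,\qquad C\cdot2\le\cost(\pi),\qquad C+\omega^{\rk(\pi)}\le\cost(\pi). \tag{1}
\]
A \emph{level} for $\pi$ is an ordinal $\delta\ge1$. When $X=\Thm$, it must also satisfy $\delta\ge\Lambda_\beta$ for every key $\beta$ in $\pi$.

\begin{lem}\label{bound}
Ranks in $\Thm_\alpha$ are finite, ranks in $\Ent_\alpha$ are below $\omega\cdot(1+\alpha)$, and ranks in $\Rul_\alpha$ are below $\omega^{1+\alpha}$, also with an assumed rule. If $\delta$ is the least level for a derivation $\pi$ in $X_\alpha$, then $\delta+\cost(\pi)+1<\Lambda_\alpha$.
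\end{lem}

\begin{proof}
The three rank bounds are closed under the operations that define rank. For $\Ent$ and $\Rul$ we have $\delta=1$ and $\cost(\pi)<\omega^{\rk(\pi)+1}\le\Lambda_\alpha$. For $\Thm$ we have $\cost(\pi)<\omega^\omega$, and $\delta$ is $1$ or some $\Lambda_\beta$ with $\Lambda_\beta+\omega^\omega\le\Lambda_\alpha$.
\end{proof}

\subsection{Certificates}

A certificate is a finite expression $d$ with a judgment as its conclusion and an ordinal $o(d)\ge1$. It is \emph{below} $\delta$ if $o(d)<\omega^\delta$. Write $\oplus$ for the natural sum.

One kind of certificate executes a \emph{script}, a short program attached to the last inference of a derivation (\S\ref{scripts}). A script asks at most six \emph{questions} and then outputs a certificate. A question is a certificate. An answer is a canonical certificate, as defined below, with the same conclusion and no larger ordinal. We say that the script \emph{opens} the question.

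\begin{defi}
There are four kinds of certificate.
\begin{enumerate}
\item A \emph{node} applies a finitary evaluation rule to certificates $d_i$ of its premises. Its ordinal is $\max_i o(d_i)+1$, or $1$ if there is no premise.
\item A \emph{replacement} $\Sub(p;e,e';d)$ concludes $p[b]\ev n$, where $e,e',d$ conclude $a\ev m$, $b\ev m$, $p[a]\ev n$. Its ordinal is $o(e)\oplus o(e')\oplus o(d)$.
\item A \emph{clash} has any conclusion and consists of certificates $d,e$ whose conclusions clash. Its ordinal is $o(d)\oplus o(e)$.
\item A \emph{run} $\langle\pi,\sigma,\delta;d_1,\dots,d_j\rangle$ concludes $c\ev1$. Here $\pi$ is a closed derivation of $\Gamma\vdash c$ without an assumed rule, $\delta$ is a level for $\pi$, and $\sigma$ assigns to each $g\in\Gamma$ a certificate of $g\ev1$ below $\delta$. The certificates $d_1,\dots,d_{j-1}$ answer the script's first questions, and $d_j$ has the conclusion of the $j$-th question and no larger ordinal. The ordinal of the run is
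\[
\omega^{\delta+\cost(\pi)}\cdot(7-j)+o(d_j).
\]
The run is \emph{fresh} if $j=0$, and then the last summand is omitted.
\end{enumerate}
\end{defi}

\noindent
Every run is below $\delta+\cost(\pi)+1$. Nodes alone give \emph{finite} certificates of $\num n\ev n$ and $(\num n\N)\ev1$.

A \emph{canonical} certificate displays an instance of an evaluation rule, with a \emph{child} of smaller ordinal for each premise. There are three cases.
\begin{itemize}
\item A node has its arguments as children.
\item A run whose derivation ends in $\forall$-introduction has no script and is always fresh. Its $n$-th child is the fresh run, at level $\delta$, of the premise derivation with $\num n$ for the eigenvariable. The assignment $\sigma$ is extended by the finite certificate for $\num n\N$. By~(1) the child is below $\delta+\cost(\pi)$.
\item $\Sub(p;e,e';d)$ is canonical if $p$ is rigid and $d$ is canonical. Its children are the $\Sub(p_i;e,e';d_i)$, where $d_i$ are the children of $d$ and $p_i$ comes from Lemma~\ref{local}(2).
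\end{itemize}

\subsection{The scripts}\label{scripts}

\begin{lem}\label{script}
Every inference other than $\forall$-introduction has a script whose questions and output are below $\delta+\cost(\pi)$, and whose output concludes $c\ev1$.
\end{lem}

\begin{proof}
Put $\theta=\delta+C$. The script starts with $\sigma$, the finite certificates, and the fresh runs at level $\delta$ of those premises that discharge nothing. All are below $\theta$, by~(1). Being below $\theta$ is preserved by opening, by passing to children, and by forming nodes, replacements and clashes. Whenever the script obtains $\num m\ev k$ with $k\ne m$, it outputs the clash with $\num m\ev m$.

\emph{Hypothesis.} Output $\sigma(c)$.

\emph{Groups 1 and 2.} Open the premises down to the displayed subterms $a,b$, and build the conclusion by nodes. Four openings suffice. For instance, opening $\suc a\ne\suc b$ at $\neg$, at $=$ and at each $\suc$ gives $a\ev m$ and $b\ev n$ with $m\ne n$. Two nodes then give $(a\ne b)\ev1$.

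\emph{Group 3.} Opening $\neg a$ gives $a\ev0$, which clashes with $a\ev1$. Opening $\bot\N$ gives $\bot\ev m$. The script asks this as its next question, which has no answer, since no rule concludes it.

\emph{Group 4.} For $c\to c'$, one node turns $c'\ev n$ into $c\ev n$, and one opening does the reverse. One more opening and node handle the outer $\neg$ or $=$.

\emph{Group 5.} For the first rule, open $a=b$ and form a replacement. For the others, open $a\N$ to get $a\ev m$. For $\forall$-elimination, open $\cA\cdot f$, take child $m$, and replace $\num m$ by $a$. For $\neg\forall$-introduction, open $\neg(f\cdot a)$, replace $a$ by $\num m$, and add two nodes. For the recursor rule, open $t\N$ to get $t\ev n$, and replace $a$ by $\num m$ to get $\rho_{m+1}(g,h)\ev n$. Nodes for $\suc$, $\cR$ and $=$ finish.

\emph{Cut, $\lor$-elimination and $\neg\forall$-elimination.} At most two openings select the branch or the counterexample $\num n$, and certificates below $\theta$ are then at hand for the discharged hypotheses. Add these to $\sigma$, substitute $\num n$ if there is an eigenvariable, and output the fresh run of the remaining premise at level $\theta$. It is below $\delta+C\cdot2$.

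\emph{Induction.} Open $a\N$ to get $a\ev m$. Let $e_0$ be the run of the base premise. Let $e_{i+1}$ be the fresh run of the step premise with $\num i$ for $x$, at level $\delta+C\cdot(i+1)$. Its new hypotheses are certified by $e_i$ and a finite certificate. Inductively, $e_i$ concludes $c[\num i]\ev1$ and is below $\delta+C\cdot(i+1)$. Output $e_m$ with $\num m$ replaced by $a$. The bound holds because $C\cdot(m+1)<\omega^{r_0+1}\le\cost(\pi)$.

\emph{Adoption with key $\beta$.} In all three forms $\Lambda_\beta\le\delta+\cost(\pi)$, by the condition on levels or the definition of rank. Open $a\N$ to get $a\ev n$. Abbreviate $\Prf(\num\beta,\num\Delta,v,p)$ by $\varphi(v,p)$. The warrant is $\cA\cdot\lambda v.\neg\cA\cdot\lambda p.\neg\varphi$. Open it at $\cA$, take child $n$, and open at the redex, at $\neg$, at $\cA$ and at the second redex. These five openings give a number $p$ and a certificate of $\neg\varphi(\num n,\num p)\ev0$.

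The script now computes whether $\varphi(n,p)$ is true. If not, it outputs the clash with the fresh run, at level $1$, of the RGA refutation from Lemma~\ref{arith}(3). That run is below $\omega^\omega\le\Lambda_\beta$. If $\varphi(n,p)$ is true, then $p$ yields a closed derivation $\pi'$ in $X_\beta$ that meets the $n$-th goal. The script builds a certificate of $u\cdot\num n\ev1$ as follows, and outputs it with $\num n$ replaced by $a$.
\begin{itemize}
\item For $\Thm$, take the fresh run of $\pi'$ at its least level. It is below $\Lambda_\beta$, by Lemma~\ref{bound}.
\item For $\Ent$, a replacement turns $w\cdot a\ev1$ into $w\cdot\num n\ev1$, below $\theta$. Use it for the hypothesis of $\pi'$ in a fresh run at level $\theta$. Lemma~\ref{bound} gives $\rk(\pi')<\omega\cdot(1+\beta)\le\rk(\pi)$. So the run is below $\theta+\omega^{\rk(\pi)}\le\delta+\cost(\pi)$, by~(1).
\item For $\Rul$, let $\pi_1$ derive the premise $y\N,w'\cdot y,\Gamma\vdash u'\cdot y$. In $\pi'$, replace every use of the assumed rule at a term $s$ by two cuts against $\pi_1[s/y]$. Since $\Gamma$ is closed, no eigenvariable condition is violated. The result $\pi''$ derives $w\cdot\num n,\Gamma\vdash u\cdot\num n$ with no assumed rule. Ranks in $\Rul$ are formed by maxima and by addition on the right, so induction on $\pi'$ gives
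\[
\rk(\pi'')\le r_0+\rk(\pi')<r_0+\omega^{1+\beta}=\rk(\pi).
\]
Now run $\pi''$ at level $\theta$, as for $\Ent$, using $\sigma$ for $\Gamma$. \qedhere
\end{itemize}
\end{proof}

\noindent
The script never evaluates the function $F$ of a warrant. It reads $p$ off an answer and tests only the fixed predicate $\Prf$. So the scripts together form one primitive-recursive function, and being a certificate is a primitive-recursive property, by recursion on expressions.

\subsection{The $\Pi_2$ theorems}

\begin{thm}\label{reduce}
A primitive-recursive map sends each non-canonical certificate to a certificate with the same conclusion and a smaller ordinal, and sends clashes to clashes. This is provable in PRA.
\end{thm}

\begin{proof}
Define the map by recursion on the expression.

In a run whose last entry $d_j$ is not canonical, reduce $d_j$. In any other non-canonical run, append the script's next question or pass to its output. The ordinal drops because both are below $\delta+\cost(\pi)$.

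In $\Sub(p;e,e';d)$, reduce $d$ if it is not canonical. Otherwise $p$ is not rigid. If $p=x$ and $d,e$ give the same value, pass to $e'$. If not, the conclusions of $d$ and $e$ clash, and we pass to that clash.

In a clash, reduce the first non-canonical member. If both members are canonical, pass to the clash of two children given by Lemma~\ref{local}(1). In the last two paragraphs the ordinal drops because $\oplus$ is strictly monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(2, 3)]
Iterating the reduction gives a primitive-recursive sequence of ordinals. So $\PRWO(\omega^\gamma)$ implies that every certificate below $\gamma$ can be opened, and that there is no clash below $\gamma$.

Let $\pi$ derive $\forall x.\exists y.\varphi(x,y)$ in $X_\alpha$, with $\varphi$ quantifier-free. By Lemma~\ref{arith}(2), this form is general. By Lemmas~\ref{bound} and~\ref{arith}(3), there is one $\gamma<\Lambda_\alpha$ such that the fresh runs, at their least levels, of $\pi$ and of all the refutations of false instances of $\varphi$ are below $\gamma$. Reason in PRA with $\PRWO(\omega^\gamma)$, and fix $n$. Five openings give a number $m$ and a certificate of $\neg\varphi(\num n,\num m)\ev0$ below $\gamma$. If $\varphi(n,m)$ were false, its refutation would give a clash below $\gamma$. So $\varphi(n,m)$ holds. With Section~\ref{lower}, this proves part~2.

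For part~3, a derivation of $\z=\num1$ has a fresh run below $\Lambda_\alpha$, which clashes with the finite certificate of $(\z=\num1)\ev0$.
\end{proof}

\section{The bound on accessibility}\label{acc}

The ordinals of certificates bound accessibility only by $\omega^{\Lambda_\alpha}$. The sharp bound comes from reading the scripts in sets of judgments that are closed under replacement at no cost. This section is not formalized in PRA.

\begin{lem}\label{graded}
Let $(K_\delta)_{1\le\delta<\eps}$ be an increasing family of subsets of $M$ with these properties.
\begin{enumerate}
\item Each member of $K_\delta$ concludes a rule instance whose premises lie in $K_\delta$.
\item $K_\delta$ is closed under the finitary rules and under replacement.
\item If all premises of the infinitary rule lie in $K_\delta$, its conclusion lies in $K_{\delta+1}$.
\end{enumerate}
Let $\pi$ be a closed derivation of $\Gamma\vdash c$ without an assumed rule, and $\delta$ a level for $\pi$. If $g\ev1$ lies in $K_\delta$ for every $g\in\Gamma$, then $c\ev1$ lies in $K_{\delta+\cost(\pi)+1}$.
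\end{lem}

\begin{proof}
Use induction on $\delta+\cost(\pi)$. For $\forall$-introduction, apply the induction hypothesis to each instance, and then property~3. For any other inference, follow its script, reading ``certificate below $\mu$'' as ``judgment in $K_\mu$''. Property~1 answers the questions, and property~2 supplies nodes and replacements. Each run that the script starts, of $\pi'$ at level $\delta'$, was shown to satisfy $\delta'+\cost(\pi')+1\le\delta+\cost(\pi)$, so the induction hypothesis applies to it. No clash arises, by Lemma~\ref{local}(3).
\end{proof}

\noindent
With $K_\delta=M$, the lemma says that every closed theorem has value $1$ in $M$. In particular this holds of the true numerical instances of the formula $L=(y<x)$.

Replacement can alter the closed subterms of $\Acc$, so the argument has to treat all the altered terms together. Define $t^\flat$ to be $\num n$ if $t$ is closed and $t\ev n$ lies in $M$. Otherwise let $\flat$ commute with the outermost constructor of $t$. If $a$ and $b$ have the same value in $M$, then $p[a]^\flat=p[b]^\flat$ for every $p$, by Lemma~\ref{local}(3) and induction on $p$.

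A \emph{copy} is a closed term $q$ with $q^\flat=\Acc^\flat$. A judgment is \emph{$\nu$-forbidden} if it is $q\cdot s\ev1$, where $q$ is a copy and $s$ has a value $\xi\ge\nu$ in $M$. Let $M_\nu$ consist of the judgments that have a derivation containing no $\nu$-forbidden judgment. These sets increase with $\nu$.

\begin{lem}\label{forbid}
$M_\nu$ is closed under replacement. If all premises of a rule instance lie in $M_\nu$, its conclusion lies in $M_{\nu+1}$.
\end{lem}

\begin{proof}
For replacement, repeat the induction of Lemma~\ref{local}(3). It remains to see that for rigid $p$, the new conclusion $p[b]\ev n$ is not $\nu$-forbidden. If it were, $p$ would be an application $p_1\cdot p_2$. Since $p_1[a]^\flat=p_1[b]^\flat$, and $p_2[a]$ has the value of $p_2[b]$, the old conclusion $p[a]\ev n$ would be $\nu$-forbidden too.

For the second statement, let the conclusion be $q\cdot s\ev1$, with $q$ a copy and $s\ev\xi$ in $M$. We must show $\xi\le\nu$. The terms $\Acc$, $\Theta$ and $\cA$ have no value, and the other subterms of $\Theta$ outside $L$ are open. Hence $q=\Theta_1\cdot\Theta_2$, where
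\[
\Theta_i=\lambda t.\lambda x.\forall y.\,(\neg L_i\lor t\cdot t\cdot y),\qquad L_i^\flat=L^\flat .
\]
The rule is therefore the $\beta$ rule. Fix $\eta<\xi$. Inverting the derivation of the premise at a redex, at $\cA$ and at another redex shows that
\[
\neg L_1[\num\eta/y,\,s/x]\ \lor\ \Theta_2\cdot\Theta_2\cdot\num\eta\ \ev\ 1
\]
lies in $M_\nu$. By replacement in $M$, the term $L_1[\num\eta/y,s/x]$ has the value of $\num\eta<\num\xi$, namely $1$. So the judgment comes from its second disjunct, and $\Theta_2\cdot\Theta_2\cdot\num\eta\ev1$ lies in $M_\nu$. Since $\Theta_2\cdot\Theta_2$ is a copy, $\eta<\nu$. This holds for all $\eta<\xi$, so $\xi\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
Put $K_\delta=\bigcup_{\nu<\omega\cdot\delta}M_\nu$. Property~1 of Lemma~\ref{graded} holds by definition, and Lemma~\ref{forbid} gives the other two. Suppose $X_\alpha$ derives $\Acc\cdot\num\gamma$. By Lemmas~\ref{bound} and~\ref{graded}, the judgment $\Acc\cdot\num\gamma\ev1$ lies in $K_\delta$ for some $\delta<\Lambda_\alpha$. So $\gamma<\omega\cdot\delta<\omega\cdot\Lambda_\alpha$. Finally $\omega\cdot\Lambda_\alpha=\Lambda_\alpha$, because $\Lambda_\alpha$ has the form $\omega^\omega\cdot\mu$. The converse was proved in Section~\ref{lower}.
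\end{proof}

\section{Consequences}\label{cons}

\begin{cor}\label{rates}
For $1\le\alpha<\eps$, the systems $\Ent_\alpha$ and $\Thm_{\omega^{\omega\cdot\alpha}}$ have the same $\Pi_2$ theorems, and so do $\Rul_\alpha$ and $\Ent_{\omega^\alpha}$. RGA has the $\Pi_2$ theorems of $\mathrm I\Sigma_2$, and $\Rul_\omega$ has those of $\mathrm I\Sigma_3$.
\end{cor}

\begin{proof}
Compare the ordinals of Table~\ref{tab}, using $\omega^\omega\cdot\omega^{\omega\cdot\alpha}=\omega^{\omega\cdot(1+\alpha)}$ and $\omega\cdot\omega^\alpha=\omega^{1+\alpha}$.
\end{proof}

\noindent
The rates are exact, since each progression gains $\Pi_2$ theorems at every stage.

A progression is autonomous when it must prove its own stages to be ordinals~\cite{kreisel}. Let the \emph{autonomous stages} of $X$ be the least set of ordinals below $\eps$ that contains $0$ and contains $\gamma$ whenever $X_\alpha$ derives $\Acc\cdot\num\gamma$ at an autonomous stage $\alpha$.

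\begin{cor}\label{auto}
The autonomous stages of $\Thm$ are the ordinals below $\omega^{\omega^2}$, and together they have the $\Pi_2$ theorems of $\Rul_1$. For $\Ent$ and for $\Rul$ every stage below $\eps$ is autonomous, and the stages together have the $\Pi_2$ theorems of Peano arithmetic.
\end{cor}

\begin{proof}
By Theorem~\ref{main}(1), the autonomous stages are those below the least $\kappa>0$ such that $\Lambda_\alpha\le\kappa$ for all $\alpha<\kappa$. For $\Thm$, successive rounds admit the stages below $\omega^\omega,\omega^{\omega\cdot2},\omega^{\omega\cdot3},\dots$, so $\kappa=\omega^{\omega^2}$. For the other two, $\kappa$ is a limit and $\Lambda_\alpha\ge\omega^\alpha$, so $\kappa=\eps$. In each case the $\Lambda_\alpha$ with $\alpha<\kappa$ have supremum $\kappa$. Apply Theorem~\ref{main}(2).
\end{proof}

IGA is RGA with a rule of induction over positive fixed points. The last corollary uses two facts about it. First, IGA derives transfinite induction, at any progressive motive, below each standard notation less than $\varphi(\omega,0)$; see~\cite[\S10.3]{ford}. Only the notations below $\eps$ are needed. Second, IGA does not derive its $\Pi_1$ consistency sentence $\mathit{Con}_{\mathrm{IGA}}$~\cite[\S8.6]{ford}.

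\begin{cor}\label{iga}
For each $X$ and $\alpha<\eps$, IGA derives the consistency sentence of $X_\alpha$ and every $\Pi_2$ theorem of $X_\alpha$. No $X_\alpha$ derives $\mathit{Con}_{\mathrm{IGA}}$.
\end{cor}

\begin{proof}
By the first fact and Lemma~\ref{jump}, IGA derives every axiom $\PRWO(\omega^\gamma)$ with $\gamma<\eps$. By Lemma~\ref{arith}(2) it derives every $\Pi_2$ theorem of $\mathsf D(\eps)$. Theorem~\ref{main}(2, 3) gives the first statement. If $X_\alpha$ derived $\mathit{Con}_{\mathrm{IGA}}$, then so would IGA, against the second fact.
\end{proof}

\section{Related work}\label{rel}

\paragraph{Reflection without a conditional.}
Fischer, Nicolai and Horsten~\cite{fnh} add reflection for sequents, and for provably admissible rules, to disquotational truth in Basic De Morgan logic. They show that two steps of the latter recover the theory PKF and exceed its transfinite induction, whose bound $\omega^\omega$ is due to Halbach and Horsten~\cite{hh}. The passage from $J(\gamma)$ to $J(\gamma\cdot\omega)$ in Section~\ref{lower} is the familiar route to that bound, and strengthening it by reflection follows~\cite{fnh}. Theorem~\ref{main} concerns another base system and derivable rules, so it does not decide their question as they state it. Assumed rules go back to Schroeder-Heister~\cite{sh}.

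\paragraph{Progressions.}
Iterated reflection is due to Turing and Feferman~\cite{feferman}, and the use of L\"ob's theorem in Theorem~\ref{ti} is Schmerl's reflexive induction~\cite{schmerl}. The ordinals $\Lambda_\alpha$ agree with those that Schmerl's formulas, in Beklemishev's form~\cite{bek}, assign to iterated uniform $\Pi_2$, $\Pi_3$ and $\Pi_4$ reflection over $\mathrm I\Sigma_2$. The proofs here do not use this. In the classical hierarchy the floor is selected by quantifier complexity. In RGA the reflected terms have unrestricted complexity, and the form of the conditional selects it. Ford reports accessibility ordinals $\varphi(\omega,1)$ and $\varphi(\omega+1,0)$ for one reflection step and for an autonomous progression over an extension of IGA~\cite[\S9.6]{ford}. That calibration treats one form of reflection.

\paragraph{Methods.}
Certificates are finite notations for infinite derivations, in the manner of Buchholz~\cite{buchholz}. Lemma~\ref{graded} is an asymmetric interpretation, of the kind Cantini used for theories of truth~\cite{cantini}. Stage $0$ has a precedent in the theorem of Visser and Wehmeier that intuitionistic prenex induction is $\Pi_2$-conservative over $\Pi_2$ induction~\cite{wehmeier}: without nested implications, alternating quantifiers add little.

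\section{Conclusion}\label{concl}

In RGA the form of a conditional determines how much is gained by reflecting on it. Adoption of theorems, of entailments and of rules raises three different floors of one ordinal tower. The autonomous iteration of the first stays below the $\Pi_2$ strength of $\mathrm I\Sigma_3$, while that of the other two reaches Peano arithmetic.

\paragraph{Open questions.}
\begin{itemize}
\item \emph{Higher rules.} A rule may itself assume and discharge rules. Does adopting rules of every finite level, once, already give the $\Pi_2$ theorems of Peano arithmetic?
\item \emph{Beyond arithmetic.} Corollary~\ref{iga} compares $\Pi_2$ theorems only. It does not decide whether IGA derives every theorem of RGA$^+$.
\item \emph{Other bases.} What are the three ordinals over IGA?
\end{itemize}

\end{document}
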